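# NEARLY HALVING THE SEARCH EXPONENT FOR SUFFICIENTLY SPARSE BASIS SELECTION UNDER THE UNIQUE REPRESENTATION PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every $N$ columns of an $N\times M$ dictionary are independent, a representation with $D\le N/2$ terms is unique and is easy to recognize once found. Without further assumptions, the standard way to find it is to try random bases, which takes at least $(M/N)^D$ trials on average. Can the trials be chosen better? For each fixed $\varepsilon\in(0,1/2]$, we give a deterministic algorithm for rational data that recovers the representation exactly in time $(8\Lambda M/N)^{(1/2+\varepsilon)D}$, up to a polynomial factor. It requires $N\ge\Lambda+2$, where $\Lambda=O((D\log M)^{2+2/\varepsilon})$. Nothing is assumed about coherence, conditioning, the support or the weights. The proof rests on a covering theorem for sparse linear combinations whose exponent $1/2$ is optimal. That theorem also gives near-optimal approximation of noisy signals in arbitrary rational dictionaries, using polynomially many terms in $D$ and $\log M$. A second algorithm attains nearly the same exponent when $D$ and a sufficiently large $N$ are fixed.

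## 1. INTRODUCTION

Basis selection asks us to explain a signal with a few columns of an overcomplete dictionary. The model is

$$\boldsymbol t=\Phi\boldsymbol w_0+\boldsymbol e,\tag{1}$$

where $\Phi\in\Re^{N\times M}$ has columns $\boldsymbol\phi_i$, $M>N$, and $\boldsymbol e$ is noise. The number of nonzero weights, $d_0(\boldsymbol w_0)$, is at most $D$. The general problem is NP-hard [2]. However, suppose that $\boldsymbol e=0$ and that $\Phi$ has the *unique representation property* (URP), meaning that any $N$ columns are linearly independent. Then $\boldsymbol w_0$ is the only solution with at most $D$ nonzeros whenever $2D\le N$ [3].

Wipf and Rao [1] showed that under the URP every basic solution is a local minimum of the $\ell_p$ diversity measure with $p<1$, and they counted these minima. Since the right one is recognizable, they advocated reinitializing a descent method such as FOCUSS [4] until it appears. This leaves open how many attempts are needed. If $d_0(\boldsymbol w_0)=D$ and each attempt is a uniformly random basis, the expected number is

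$$\mathcal T=\binom MN\Big/\binom{M-D}{N-D}\ \ge\ (M/N)^D.\tag{2}$$

In coding theory this procedure is Prange's information set decoding [5].

Much faster methods are known for special dictionaries, such as those with small coherence [3], restricted isometry [6] or Vandermonde structure [7]. For general dictionaries and real weights, the savings have been small:

- Nearest neighbor methods lower the exponent of $M$ from $D$ to about $D-1$ [8].
- Kelner et al. [9] obtain time about $M^{D-\Omega(1/D)}$ for prediction with constant $D$ and arbitrarily correlated Gaussian designs.
- Price et al. [10] reach exponents near $D/2$, but by enumerating weight values. They need a finite alphabet, or else accept an additive error whose reciprocal enters the base of the exponential.
- Chandrasekaran et al. [11] obtain polynomial-time prediction when the support is random.

To our knowledge, no exponent $cD$ with $c<1$ was available for exact recovery of arbitrary weights on arbitrary URP dictionaries.

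We will show that every $c>1/2$ is attainable for rational data, once $N$ exceeds a polynomial in $D$ and $\log M$ that depends on $c$. In particular, the cost falls from $\mathcal T$ to $\mathcal T^{1/2+\varepsilon}$, up to a polynomial factor, when $M\ge N^{1+\kappa}$ for a fixed $\kappa>0$ and $D\log M$ is at most a small power of $N$. Section 2 gives the underlying covering theorem and treats noise. Section 3 turns to exact recovery.

Throughout, $\Phi_B$ is the submatrix with column set $B$, and $\|\cdot\|$ is the Euclidean norm. The symbol poly denotes a polynomial in the bit length of the input whose degree does not depend on $D$. We take $1\le D\le M$, fix a rational $\varepsilon\in(0,1/2]$, and put

$$\theta\triangleq\tfrac12+\varepsilon,\quad L\triangleq\lceil\log_2M\rceil,\quad \xi\triangleq\frac{24D\ln(3L)}{\varepsilon},\quad \Lambda\triangleq16D^2L^2\xi^{2/\varepsilon},\quad K\triangleq6DL.\tag{3}$$

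## 2. PERFORMANCE ANALYSIS WITH ARBITRARY DICTIONARIES

The difficulty with a general dictionary is cancellation: $\Phi\boldsymbol w$ can be far shorter than its individual terms. Our first result removes this cancellation by projecting out one small set of columns, taken from a list that does not depend on $\boldsymbol w$ (see Appendix for proof).

**Theorem 1** *Let $\Phi$ be any real dictionary and let $1\le b\le M$ be an integer. There is a list of at most $2(2M/b)^{\theta D}$ column sets, each of size at most $\Lambda b$, with the following property. For every $\boldsymbol w$ with $d_0(\boldsymbol w)\le D$, some listed set $B$ satisfies*

$$\sum_i|w_i|\,\mathrm{dist}(\boldsymbol\phi_i,\mathrm{span}\,\Phi_B)\le K\|\Phi\boldsymbol w\|.\tag{4}$$

*If $\Phi$ is rational, such a list, valid for all rational $\boldsymbol w$ of any prescribed polynomial bit length, can be generated deterministically in time $(2M/b)^{\theta D}\,\mathrm{poly}$ and in polynomial space.*

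Inequality (4) is closely related to the $\ell_1$-representations of [9], where the general size bound is $O(M^{D-1/2})$, and to the preconditioners of [11], which serve most supports.

Why should the exponent be one half? When a sum nearly cancels, no linear functional can be large on its dominant term alone. For a well-chosen functional, a guess that confines the dominant column to a fraction $2^{-s}$ of its candidates also confines the other columns by a total factor of nearly $2^{-s}$. Each guessed bit therefore yields almost two bits about the support. The main work is to arrange this without knowing the weights.

No list can have a smaller exponent (see Appendix for proof).

**Lemma 1** *Let $D\ge4$ and $M$ be even, and let $D/2\le n\le M/2$. There is a dictionary with $M$ columns for which any list of sets of size at most $n$ that satisfies (4), with any finite $K$, has at least $(M/2n)^{D/2}$ members.*

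Combining Theorem 1 with forward selection handles the noisy model (see Appendix for proof).

**Theorem 2** *Let $\Phi$ and $\boldsymbol t$ be rational and otherwise arbitrary. Let $\delta\in(0,1)$ and $\rho\triangleq\min_{d_0(\boldsymbol w)\le D}\|\boldsymbol t-\Phi\boldsymbol w\|$. In deterministic time $(2M)^{\theta D}\log(2/\delta)\,\mathrm{poly}$, we can find $\hat{\boldsymbol w}$ with*

$$\|\boldsymbol t-\Phi\hat{\boldsymbol w}\|^2\le(1+\delta)\rho^2,\qquad d_0(\hat{\boldsymbol w})=O\big(\Lambda K^2\log(K/\delta)\big).\tag{5}$$

The error is purely multiplicative. Unlike the guarantee for ordinary forward selection [2], the number of terms depends on neither a condition number nor the signal-to-noise ratio. The extra terms matter, since finding the best fit with only $D$ terms is as hard as the minimum-weight $D$-clique problem [12].

## 3. PERFORMANCE ANALYSIS UNDER THE URP

We now assume the URP and $\boldsymbol t=\Phi\boldsymbol w_0\ne0$, and we write $S$ for the support of $\boldsymbol w_0$. To *test* a set $I$ of at most $N$ columns is to solve $\boldsymbol t=\Phi_I\boldsymbol w$ and check whether $d_0(\boldsymbol w)\le D$. If $2D\le N$, the test succeeds exactly when $S\subseteq I$, and it then returns $\boldsymbol w_0$. We give two ways of choosing the sets: (I) for $N$ at least polynomial in $D$ and $\log M$, and (II) for $N$ independent of $M$.

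### 3.1. Method I

Applying Theorem 1 after projecting out the signal gives our main result (see Appendix for proof).

**Theorem 3** *Let $\Phi$ and $\boldsymbol t=\Phi\boldsymbol w_0$ be rational, with $d_0(\boldsymbol w_0)\le D$. If $\Phi$ has the URP and $N\ge\Lambda+2$, then $\boldsymbol w_0$ can be found deterministically, in polynomial space and in time*

$$\left(8\Lambda M/N\right)^{(1/2+\varepsilon)D}\,\mathrm{poly}.\tag{6}$$

*Consequently, for every $\kappa>0$ there is a $c=c(\varepsilon,\kappa)>0$ such that time $\mathcal T^{1/2+\varepsilon}\,\mathrm{poly}$ suffices whenever $M\ge N^{1+\kappa}$, $DL\le N^c$ and $N$ is sufficiently large.*

This can be read as a reinitialization schedule of the kind sought in [1]. FOCUSS preserves zero weights. If it is started on a tested set that contains $S$, it reaches $\boldsymbol w_0$ in one step, for any $p$.

### 3.2. Method II

Method I needs $N$ to grow with $M$. To remove this dependence, we use the meet-in-the-middle idea of [13]. Real weights cannot be enumerated, so we instead sort the subspaces spanned by half-supports according to their reductions modulo 2. The URP lets us choose a lattice for which this sorting is balanced (see Appendix for proof).

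**Theorem 4** *Fix $D$, and put $k=\lceil D/2\rceil$ and $r=\lceil4\cdot2^{(k+1)/\varepsilon}\rceil$. Fix $N\ge kr+D$. Let $\Phi$ have the URP, let $\boldsymbol t=\Phi\boldsymbol w_0$ with $d_0(\boldsymbol w_0)\le D$, and let each entry of $\Phi$ and $\boldsymbol t$ be a rational of at most $\beta$ bits. Then $\boldsymbol w_0$ can be found deterministically in time $M^{(1+\varepsilon)\lceil D/2\rceil}$ times a polynomial in $\beta$.*

### 3.3. Obstacles to further improvement

Lemma 1 restricts lists, and we have no unconditional lower bound for general algorithms. Two reductions show what a much faster algorithm would entail.

First, fix $D$ and $N\ge2D$, and let $q=M^{N+1}$. In planted $D$-SUM we receive $M$ uniform residues modulo $q^N$, together with the sum of $D$ of them, and must find the summands. Use the base-$q$ digit vectors as columns. Each $N\times N$ minor vanishes with probability at most $N/q$, so the URP holds with probability at least $1-1/M$. The sum of the planted columns is determined by the given sum and one of $D^N$ carry patterns. Hence an exponent below $D/2$ in Theorem 4 would beat meet-in-the-middle for planted $D$-SUM.

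Second, consider a bipartite graph with a hidden set $Z$ of $q\le N/2$ left vertices that is *shrinking*, i.e., has fewer neighbors than elements. Suppose every set $X$ of at most $N$ left vertices outside $Z$ has at least $2|X|$ neighbors. A shrinking set $Y$ of size at most $N$ then satisfies $2|Y\setminus Z|<|Y|$, so $|Y|<2q$.

Put large random integers on the edges, take one column per left vertex, and multiply by a random integer matrix with $N$ rows. With high probability, a set of at most $N$ columns is dependent exactly when it contains a shrinking set. Let $\boldsymbol t$ be the first column to complete such a dependency. Any $N$ or fewer earlier columns are independent, and fewer than $2q$ of them represent $\boldsymbol t$. A polynomial-time version of Theorem 3, run on each prefix with $D=2q$, would therefore detect the hidden set. The hardness of detecting shrinking sets planted in random graphs is a cryptographic assumption of [14].

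## 4. CONCLUSIONS

The URP is usually invoked only to guarantee uniqueness. We have shown that, for sufficiently sparse solutions and rational data, it also permits a search whose exponent is nearly half that of exhaustive search. This holds for every support and every choice of weights.

The constants are far from practical. Moreover, (6) improves on random bases only when $M/N$ exceeds a power of $\Lambda$. Whether a similar saving is possible at bounded redundancy, or with $D$ proportional to $N$, is not settled here.

## 5. APPENDIX

**Proof of Theorem 1:** Step 2 is a regularized form of Forster's scaling [15], expressed through ridge leverage scores [16]; see [17] for the use of such scalings in subspace recovery. Step 3 is a maximum volume argument in the spirit of [18]. The new argument is in Steps 4–6.

*Step 1: Setup.* Make $D$ copies of the dictionary. Append to each of the $DM$ vectors its own new coordinate, with value $\nu>0$, and call the results *atoms*. Each atom is at distance at least $\nu$ from the span of the others.

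Padding with zero weights if necessary, a $D$-sparse $\boldsymbol w$ corresponds to atoms $y_1,\dots,y_D$, one from each copy, with weights relabeled $w_1,\dots,w_D$. Their combination $v=\sum_jw_jy_j$ satisfies $\|v\|^2=\|\Phi\boldsymbol w\|^2+\nu^2\|\boldsymbol w\|^2$. We will construct a list of sets $B$ of atoms such that one of them always satisfies

$$\sum_j|w_j|\,\mathrm{dist}(y_j,\mathrm{span}\,B)\le4DL\|v\|.\tag{7}$$

Deleting the new coordinates only decreases the left side.

This implies the theorem. For real $\Phi$, there are finitely many possible lists, so we let $\nu\to0$ along a sequence on which the list is constant. For rational data, every nonzero value of $\|\Phi\boldsymbol w\|$, or of a term on the left of (4), is at least $2^{-\mathrm{poly}}$. We choose $\nu=2^{-\mathrm{poly}}$ so that $4DL\nu\|\boldsymbol w\|$ is always below this bound. If $\Phi\boldsymbol w\ne0$, then $\|v\|\le\sqrt2\|\Phi\boldsymbol w\|$ and (4) follows. If $\Phi\boldsymbol w=0$, then (7) forces every term in (4) to vanish.

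Define

$$\eta\triangleq\varepsilon/4,\qquad s_0\triangleq\lceil(2/\varepsilon)\log_2\xi\rceil\ge1/\eta,\qquad n\triangleq2^{s_0+1}DL^2b.$$

We build a tree in which each node contributes one set $B$. For each $j$, a node specifies a class $C_j$ of atoms from copy $j$ and an integer height $0\le h_j\le L$, with $|C_j|\le m_j\triangleq b2^{h_j}$. At the root, $C_j$ is the entire copy and $h_j=\lceil\log_2(M/b)\rceil$.

Call class $j$ *open* if $m_j>n$, which implies $h_j>s_0$, and *closed* otherwise. Let $J$ index the open classes. At each node, we project all vectors onto the orthogonal complement of the atoms in closed classes, keeping the same names for the atoms. If $J$ is empty, the node is a leaf and $B$ consists of all its atoms.

*Step 2: Scaling.* Given numbers $\gamma_y>0$ for the open atoms, let

$$\Gamma=\sum_y\gamma_yyy^T,\qquad Q=(I+\Gamma)^{-1},\qquad \ell_y=\gamma_y\,y^TQy.$$

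We can arrange that

$$\frac{n}{2m_j}\le\ell_y\le\frac n{m_j}\qquad(y\in C_j,\ j\in J).\tag{8}$$

To do so, start with $\gamma_y=1/(m_j\|y\|^2)$, so that the upper bounds hold. Double $\gamma_y$ whenever its lower bound fails. This at most doubles $\ell_y$ and increases no other score, so the upper bounds persist.

Let $z$ be the unit vector along the component of $y$ orthogonal to the other open atoms. By Cauchy–Schwarz,

$$\ell_y\ge\frac{\gamma_y(z^Ty)^2}{z^T(I+\Gamma)z}\ge\frac{\gamma_y\nu^2}{1+\gamma_y\nu^2}.$$

Since $n/(2m_j)<1/2$, no $\gamma_y\ge\nu^{-2}$ is ever doubled. The process therefore terminates.

Put $u_y=y/\sqrt{y^TQy}$. By (8) and $Q\Gamma Q\preceq Q$, every open atom $x$ satisfies

$$\sum_{j\in J}\frac1{m_j}\sum_{y\in C_j}(u_x^TQu_y)^2\le\frac2n\,u_x^TQ\Gamma Qu_x\le\frac2n.\tag{9}$$

*Step 3: The set $B$.* We have $\mathrm{tr}(\Gamma Q)=\sum_y\ell_y\le|J|n$. Hence the eigenvectors of $\Gamma$ with eigenvalue at least 1 span a space $U$ of dimension at most $d\triangleq2|J|n$. The eigenvalues of $Q$ on $U^\perp$ exceed $1/2$, so $\mathrm{dist}(u_y,U)^2\le2$.

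If there are at most $2d$ open atoms, let $B'$ contain them all. Otherwise, use local search to choose a set $B'$ of $2d$ open atoms such that no single exchange more than doubles the Euclidean Gram determinant of the corresponding $u_y$.

For an open atom $x\notin B'$, let $\Delta=\mathrm{dist}(u_x,\mathrm{span}\,B')$, and let $G$ be the Gram matrix of the $u_y$ with $y\in B'\cup\{x\}$. By the cofactor formula, each diagonal entry of $G^{-1}$ is at most $2/\Delta^2$. Splitting the vectors along $U$ and $U^\perp$ writes $G$ as a sum of two positive semidefinite matrices, one of rank at most $d$ and one of trace at most $2(2d+1)$. So the $d+1$ smallest eigenvalues of $G$ sum to at most $2(2d+1)$, and

$$\frac{(d+1)^2}{2(2d+1)}\le\mathrm{tr}\,G^{-1}\le\frac{2(2d+1)}{\Delta^2}.$$

Thus $\Delta\le4$.

Let $B$ consist of $B'$ and the closed classes. Then $|B|\le4Dn\le\Lambda b$.

Suppose the node contains our tuple, meaning that $y_j\in C_j$ for all $j$. For $j\in J$, put $c_j=w_j\sqrt{y_j^TQy_j}$. The left side of (7) is at most $4\sum_{j\in J}|c_j|$. So (7) holds at this node unless

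$$\sum_{j\in J}|c_j|>DL\|v\|.\tag{10}$$

*Step 4: The children.* Give each open atom $y\in C_j$ a multiplier $a_y=h_j$. Initially all atoms are unmarked. Repeat the following round until every open atom is marked.

Choose an open class $j_0$ that has unmarked atoms. Let $X$ consist of $b$ of these, or all of them if fewer remain. Define

$$F(y)=a_y\max_{x\in X}|u_x^TQu_y|\le a_y.$$

For $l\in J$ and an integer $0\le s\le h_l$, let $T_l(s)$ be the first $m_l2^{-s}$ atoms of $C_l$ in a fixed decreasing order of $F$. Let $q_l(s)$ be the value of $F$ at the last of these. If $C_l$ has fewer atoms than this, set $T_l(s)=C_l$ and $q_l(s)=0$. Put

$$\sigma=\max\Big\{1,\ \max_{l\in J,\ s_0\le s\le h_l}q_l(s)/s\Big\}.$$

If $\sigma>1$, let $(j,s^*)$ attain the maximum and set $H=T_j(s^*)$. If $\sigma=1$, set $(j,s^*,H)=(j_0,h_{j_0},X)$, and note that $F=h_{j_0}$ on $X$. In both cases,

$$s^*\ge s_0,\qquad 0<|H|\le m_j2^{-s^*},\qquad F\ge\sigma s^*\ \text{on }H.\tag{11}$$

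Create one child for every integer vector $(s_l)_{l\in J\setminus\{j\}}$ such that

$$s_l\in\{0\}\cup[s_0,h_l],\qquad\sum_ls_l\ge(1-\varepsilon)s^*.\tag{12}$$

In this child, class $j$ becomes $H$, with height $h_j-s^*$. Each other open class $l$ becomes $T_l(s_l)$, with height $h_l-s_l$. Closed classes are unchanged. To end the round, mark the atoms of $H$ and multiply their $a_y$ by $1-\eta$.

By (11), an atom can belong to $H$ only while $a_y\ge1$. It therefore does so at most $1+(\ln L)/\eta$ times, and the loop terminates. Moreover, $2^{-s^*}=|H|/m_j$ in all but at most one round per class, since a smaller $H$ exhausts the unmarked atoms of its class. Hence

$$\sum_{\text{rounds}}2^{-s^*}\le D\big(2+(\ln L)/\eta\big)\le\xi/6.\tag{13}$$

*Step 5: If (10) holds, some child contains the tuple.* Follow the quantities

$$\omega_l=|c_l|/a_{y_l},\qquad\Omega=\max_{l\in J}\omega_l$$

through the rounds. The value $\Omega$ never decreases, and initially $\Omega>\|v\|$ by (10). Every multiplier is eventually reduced, so $\Omega$ strictly increases in some round. In that round $y_j\in H$, and before the update we have $\omega_j>(1-\eta)\Omega$. We work with the values before this update.

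The projection of $v$ equals $\sum_{l\in J}c_lu_{y_l}$. Its $Q$-inner product with any $u_x$ has magnitude at most $\|v\|$, because $Q\preceq I$. Applying the triangle inequality and maximizing over $x\in X$ gives

$$\omega_jF(y_j)\le\sum_{l\in J\setminus\{j\}}\omega_lF(y_l)+\|v\|.$$

Dividing by $\Omega$ and using (11), we obtain

$$(1-\eta)\sigma s^*\le\sum_{l\in J\setminus\{j\}}F(y_l)+1.\tag{14}$$

For each such $l$, take the largest $s$ with $y_l\in T_l(s)$. Let $s_l$ be this value if it is at least $s_0$, and let $s_l=0$ otherwise. There are three cases:

- If $s_l=h_l$, then $F(y_l)\le h_l\le\sigma s_l$.
- If $s_0\le s_l<h_l$, then $F(y_l)\le q_l(s_l+1)\le\sigma(s_l+1)\le(1+\eta)\sigma s_l$.
- If $s_l=0$, then $F(y_l)\le q_l(s_0)$.

To control the last case, sum (9) over $x\in X$ and use $a_y\le L$:

$$2^{-s_0}\sum_{l\in J}q_l(s_0)^2\le\sum_{l\in J}\frac1{m_l}\sum_{y\in C_l}F(y)^2\le\frac{2bL^2}n=\frac{2^{-s_0}}D.$$

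By Cauchy–Schwarz, $\sum_lq_l(s_0)\le1$. So (14) becomes

$$(1-\eta)\sigma s^*\le(1+\eta)\sigma\sum_ls_l+2.$$

Since $2\le2\eta\sigma s^*$, we conclude that

$$\sum_ls_l\ge\frac{1-3\eta}{1+\eta}\,s^*\ge(1-\varepsilon)s^*.$$

Thus (12) holds, and the corresponding child contains the tuple. The total height decreases from parent to child. Following the tuple down from the root therefore leads to a node that satisfies (7).

*Step 6: The size of the tree.* Give a node the potential $2^{\theta\sum_jh_j}\ge1$. By (12),

$$2^{-\theta\sum_ls_l}\le2^{-(1-\varepsilon)s^*/2}\,2^{-\varepsilon\sum_ls_l}.$$

Also $\sum_{s\ge s_0}2^{-\varepsilon s}\le(2/\varepsilon)\xi^{-2}\le1/D$. The total potential of the children from one round, divided by that of their parent, is therefore at most

$$2^{-\theta s^*}\,2^{-(1-\varepsilon)s^*/2}\,(1+1/D)^D\le3\cdot2^{-s^*}2^{-\varepsilon s^*/2}\le\frac3\xi\,2^{-s^*}.$$

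By (13), all the children together have at most half the potential of their parent. The number of nodes is thus at most twice the root potential, which is at most $2(2M/b)^{\theta D}$.

For rational data, the doublings, exchanges and rounds at a node are polynomial in number. All comparisons can be made on squared quantities, which are rationals of polynomial length. The vectors in (12) can be listed with polynomial delay, and the tree has depth at most $DL$. Depth-first traversal gives the stated time and space. ■

**Proof of Lemma 1:** Let $m=D/2$ and $\boldsymbol z_i=(1,i,\dots,i^{m-2})$. For $i\le M/2$, take the pair of columns $(\boldsymbol e_i,0)$ and $(\boldsymbol e_i,\boldsymbol z_i)$, where $\boldsymbol e_i$ is a coordinate vector.

Any $m$ of the $\boldsymbol z_i$ satisfy a linear relation with all coefficients nonzero. So any $m$ pairs form the support of a null vector. For that vector, (4) requires $\mathrm{span}\,\Phi_B$ to contain all $m$ corresponding columns $(\boldsymbol e_i,0)$. One span contains at most $n$ such columns. The list therefore has at least $\binom{M/2}m/\binom nm\ge(M/2n)^m$ members. ■

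**Proof of Theorem 2:** Assume $\boldsymbol t\ne0$. Let $\boldsymbol w^*$ attain $\rho$. Like all least squares coefficients used below, it can be chosen rational and of polynomial length. We use Theorem 1 with $b=1$.

We first find a rough fit. Apply the theorem to the columns projected orthogonally to $\boldsymbol t$. The projection of $\Phi\boldsymbol w^*$ has norm at most $\rho$. So some listed $B$ satisfies

$$\sum_i|w_i^*|\,\|\boldsymbol z_i\|\le K\rho,$$

where $\boldsymbol z_i$ is the component of $\boldsymbol\phi_i$ orthogonal to $\mathrm{span}(\Phi_B,\boldsymbol t)$.

Let $\boldsymbol t'$ be the component of $\boldsymbol t$ orthogonal to $\mathrm{span}\,\Phi_B$, and suppose that $\|\boldsymbol t'\|>2\rho$. Modulo $\mathrm{span}\,\Phi_B$, write $\boldsymbol\phi_i=\alpha_i\boldsymbol t'+\boldsymbol z_i$. Taking the inner product of $\boldsymbol t-\Phi\boldsymbol w^*$ with $\boldsymbol t'$ gives $\sum_iw_i^*\alpha_i>1/2$. Hence some $i$ has $\alpha_i\ne0$ and $\|\boldsymbol z_i\|\le2K\rho|\alpha_i|$. The set $B\cup\{i\}$ then leaves a residual of norm at most $2K\rho$. The same is trivially true if $\|\boldsymbol t'\|\le2\rho$. We try all pairs $(B,i)$ and call the best resulting set $I$.

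We now refine the fit. Let $\boldsymbol r$ and $\Psi$ be $\boldsymbol t$ and $\Phi$ projected orthogonally to $\mathrm{span}\,\Phi_I$. Let $\boldsymbol v=\Psi\boldsymbol w$ be the least squares fit to $\boldsymbol r$ on the support of $\boldsymbol w^*$. Then $\|\boldsymbol v\|^2\ge\|\boldsymbol r\|^2-\rho^2$.

Apply Theorem 1 to $\Psi$, and take the set $B$ that serves $\boldsymbol w$. Let $P$ project onto $\mathrm{span}\,\Psi_B$. Let $\mu$ be the largest absolute inner product of $\boldsymbol r$ with a normalized nonzero vector $\boldsymbol\psi_i-P\boldsymbol\psi_i$, or zero if there is none. By (4),

$$\|\boldsymbol v\|^2=\boldsymbol r^T\boldsymbol v\le(\|P\boldsymbol r\|+K\mu)\|\boldsymbol v\|.$$

Adding $B$ and a maximizing index to $I$ lowers $\|\boldsymbol r\|^2$ by

$$\|P\boldsymbol r\|^2+\mu^2\ge\frac{\|\boldsymbol v\|^2}{1+K^2}.$$

So adding the best pair $(B,i)$ multiplies any positive excess $\|\boldsymbol r\|^2-\rho^2$ by at most $1-1/(1+K^2)$. After $\lceil(1+K^2)\ln(4K^2/\delta)\rceil$ repetitions, the excess is at most $\delta\rho^2$. Each repetition adds at most $\Lambda+1$ columns, which gives (5). ■

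**Proof of Theorem 3:** Let $\Psi$ be $\Phi$ projected orthogonally to $\boldsymbol t$, so that $\Psi\boldsymbol w_0=0$. The vector $\boldsymbol w_0$ is rational and of polynomial length, since its nonzero entries solve a rational system of full column rank.

Apply Theorem 1 to $\Psi$ with $b=\lfloor(N-2)/\Lambda\rfloor\ge N/(4\Lambda)$. Some listed $B$, of size at most $N-2$, satisfies

$$\boldsymbol\phi_i\in\mathrm{span}(\Phi_B,\boldsymbol t)\quad\text{for all }i\in S.$$

If two indices of $S$ lay outside $B$, then $|B|+2\le N$ columns would lie in a space of dimension at most $|B|+1$. This contradicts the URP. Testing $B\cup\{i\}$ for every listed $B$ and every $i$ therefore finds $\boldsymbol w_0$, within the time (6).

For the last assertion, run the algorithm with $\varepsilon/2$. Then $\Lambda=O((DL)^{2+4/\varepsilon})$. For small enough $c$ and large $N$, we have $8\Lambda\le\min\{N,N^{\kappa\varepsilon/2}\}\le(M/N)^{\varepsilon/2}$. The time is then at most $(M/N)^{(1/2+\varepsilon)D}\,\mathrm{poly}$, and (2) applies. ■

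**Proof of Theorem 4:** We define a procedure $\mathrm{Search}(P,\mathcal F)$, where $P$ is a set of indices and $\mathcal F$ is a family of $f$ index sets of size at most $k$. Initially $P$ is empty and $\mathcal F$ contains all such sets. The computation stops at the first successful test.

1. Test $P\cup A$ for each $A\in\mathcal F$. If $f\le r^2$, also test all unions of two members, and return.

2. Call an index $i\notin P$ *heavy* if it lies in more than $f/(kr^2)$ members. There are at most $k^2r^2$ heavy indices. If $|P|<D$, call $\mathrm{Search}(P\cup\{i\},\mathcal F)$ for each of them. Then discard all members containing a heavy index, keeping the value of $f$.

3. Let $V=\mathbb Q^N/\mathrm{span}(\boldsymbol t,\Phi_P)$, and let $V_A$ be the image of $\mathrm{span}\,\Phi_A$ in $V$. Start with the lattice $\mathcal Z$ given by the image of $\mathbb Z^N$. The *bucket* of a nonzero class in $\mathcal Z/2\mathcal Z$ consists of the remaining members $A$ for which $V_A$ meets that class. While the bucket of some class $z+2\mathcal Z$ has more than $4f/r$ members, replace $\mathcal Z$ by $\mathcal Z+\mathbb Z\,(z/2)$. Abandon this call if more than $C\beta$ replacements are needed, where $C$ is the constant specified below.

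4. Call $\mathrm{Search}(P,\mathcal F')$ for every nonempty bucket $\mathcal F'$.

The replacement in step 3 is an elementary modification of the type used by Langton [19].

*Running time.* The lattice $\mathcal Z\cap V_A$ has rank at most $k$, so each member lies in fewer than $2^k$ buckets. The bucket sizes $f'$ therefore satisfy

$$\sum(f')^{1+\varepsilon}\le2^kf\,(4f/r)^\varepsilon\le\tfrac12f^{1+\varepsilon}.$$

The work within one call is $f$ times a polynomial in $\beta$. Here $\log M=O(\beta)$, because the columns are distinct. Step 2 makes a bounded number of calls, each of which increases $|P|$. Induction on $D-|P|$, and then on $f$, bounds the total work by $f^{1+\varepsilon}$ times a polynomial in $\beta$. Initially $f=O(M^k)$.

*Correctness.* Fix a partition $S=A_1\cup A_2$ with $|A_1|,|A_2|\le k$. Call a call *good* if $P\subseteq S$ and $A_1,A_2\in\mathcal F$. The first call is good. Since the recursion is finite, it suffices to show that a good call either succeeds in step 1 or makes another good call.

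If step 1 fails, then $f>r^2$ and both $A_1\setminus P$ and $A_2\setminus P$ are nonempty. If $S$ contains a heavy index, step 2 makes a good call. So suppose it does not. Then $A_1$ and $A_2$ survive step 2.

The image of $\sum_{i\in A_1}w_{0,i}\boldsymbol\phi_i$ lies in both $V_{A_1}$ and $V_{A_2}$. It is nonzero, by the independence of the columns of $\Phi_S$. A primitive lattice vector on its line represents a nonzero class whose bucket contains both $A_1$ and $A_2$. So step 4 makes a good call, provided that step 3 is not abandoned.

To verify this last point, fix $i_0\in S\setminus P$ and set aside the at most $f/r^2$ members that contain it. Each surviving member equals, or shares an index outside $P$ with, at most $f/r^2$ members. While at least $f/r$ members remain, we can therefore extract a group of $r$ members that are pairwise disjoint outside $P$. This produces at most $f/r$ groups and leaves at most $2f/r$ members ungrouped. The groups are needed only for the analysis.

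A group and $S$ together involve at most $kr+D\le N$ columns, which are independent. The signal uses column $i_0$, whereas the group and $P$ do not. Hence the spaces $V_A$ in a group form a direct sum, and the index

$$\iota=\Big[\mathcal Z\cap\bigoplus_AV_A:\ \bigoplus_A(\mathcal Z\cap V_A)\Big]$$

is a positive integer. Initially it is bounded by a nonzero minor of a fixed-size integer matrix with $O(\beta)$-bit entries. So $\log_2\iota\le C\beta$ for a constant $C$ depending only on $N$ and $D$.

For any subspace $W$, a replacement enlarges $\mathcal Z\cap W$ by index 2 if $W$ meets $z+2\mathcal Z$, and otherwise leaves it unchanged. It thus changes $\log_2\iota$ by at most one minus the number of group members in the bucket. The bucket contains more than $2f/r$ grouped members, and there are at most $f/r$ groups. So the sum of $\log_2\iota$ over the groups falls by more than $f/r$. This sum is nonnegative and starts at no more than $(f/r)C\beta$. At most $C\beta$ replacements can therefore occur. ■

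## 6. REFERENCES

[1] D. P. Wipf and B. D. Rao, "Probabilistic analysis for basis selection via $\ell_p$ diversity measures," *Proc. ICASSP*, 2004.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Computing*, vol. 24, no. 2, 1995.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, no. 5, 2003.

[4] B. D. Rao and K. Kreutz-Delgado, "An affine scaling methodology for best basis selection," *IEEE Trans. Signal Processing*, vol. 47, no. 1, 1999.

[5] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Information Theory*, vol. 8, no. 5, 1962.

[6] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Information Theory*, vol. 51, no. 12, 2005.

[7] M. Akçakaya and V. Tarokh, "Performance bounds on sparse representations using redundant frames," arXiv:cs/0703045, 2007.

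[8] S. Har-Peled, P. Indyk, and S. Mahabadi, "Approximate sparse linear regression," *Proc. ICALP*, 2018.

[9] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," arXiv:2305.16892, 2023.

[10] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," arXiv:2206.14354, 2022.

[11] G. Chandrasekaran, R. Meka, and K. Stavropoulos, "Sparse linear regression is easy on random supports," arXiv:2511.06211, 2025.

[12] A. Gupte and V. Vaikuntanathan, "The fine-grained hardness of sparse linear regression," arXiv preprint, 2021.

[13] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, no. 2, 1974.

[14] B. Applebaum, B. Barak, and A. Wigderson, "Public-key cryptography from different assumptions," *Proc. STOC*, 2010.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Computer and System Sciences*, vol. 65, no. 4, 2002.

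[16] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," *Proc. NIPS*, 2015.

[17] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *Proc. COLT*, 2013.

[18] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Scientific Computing*, vol. 17, no. 4, 1996.

[19] S. G. Langton, "Valuative criteria for families of vector bundles on algebraic varieties," *Annals of Mathematics*, vol. 101, no. 1, 1975.
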